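\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\dQ}{d_{\mathcal Q}}
\newcommand{\dR}{d_{\mathcal R}}

\title{Individually Fair Ranking from Scores:\\ Instance Optimality for NDCG up to Constant Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much utility an individually fair ranking policy must give up on a given query. A policy maps $n$ item scores to a random ranking and ignores the items' names. It is $\Lambda$-stable if it is $\Lambda$-Lipschitz from the optimal transport distance on queries to the Kendall transport distance on ranking distributions. We prove a regret lower bound for each query, and we construct one $O(n\log n)$-time sampler that meets it on all queries at once. For any $\eta\in(0,1]$, the sampler can be made $O(\Lambda/\eta^3)$-stable with full-list NDCG regret at most $1+\eta$ times that of \emph{every} $\Lambda$-stable policy on \emph{every} query whose relevances are ordered like its scores. For linear position weights, an $O(\Lambda)$-stable sampler loses nothing. The constants are large but independent of $n$. In contrast, policies that randomize each item separately, such as the Plackett--Luce policies trained by SenSTIR, can lose a factor $\Omega(n)$ in stability.
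\end{abstract}

\section{Introduction}

When a system ranks job applicants or borrowers, a small difference between two people should not produce a large difference in how they are treated. Sorting by score fails this test, since among many nearly tied candidates a negligible change can move one of them from first to last. Randomization removes the discontinuity at some cost in utility. There are two natural ways to state what it should achieve, both based on the Lipschitz condition of \citet{dwork}:
\begin{enumerate}
\item \emph{consistency within a query}: items with similar scores have similar distributions of rank;
\item \emph{stability across queries}: similar candidate sets receive similar distributions of whole rankings.
\end{enumerate}

\citet{bower} formalized the second requirement with an optimal transport distance between queries. Their algorithm, SenSTIR, trains a Plackett--Luce policy against a regularizer built from this distance. They prove that the regularizer generalizes, and they plot the trade-off between Kendall's tau and normalized discounted cumulative gain (NDCG) that training achieves. This leaves open how good the trade-off could be.

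We answer this question up to constant factors for the step that turns scores into rankings, assuming that relevances are ordered like the scores. We (i) bound from below, query by query, the regret of every consistent distribution, and hence of every stable policy. We then (ii) construct a stable sampler that matches this bound on all queries, for full-list NDCG and for linear position weights. For these utilities, stability across all queries therefore costs only a constant factor more than consistency at one query known in advance. Finally, we (iii) show that the policy class of SenSTIR is far from this optimum. On an explicit query, our sampler has NDCG $1$ with stability constant $O(1)$, whereas every $n^{0.99}$-stable Plackett--Luce policy with itemwise scores has NDCG $O(1/\log n)$, the order of a uniformly random ranking.

\subsection{Related work}

Our setting is that of \citet{bower}, whose regularizer adapts the one of \citet{sensei}. The closest optimality results concern selecting $k$ of $n$ candidates. \citet{bairaktari} show that a clipped linear rule maximizes linear utility on every instance, subject to a pairwise Lipschitz condition on selection probabilities. \citet{goldberg} show that the selection probabilities of this rule are also Lipschitz across instances, and that its worst-case regret is nearly optimal. Constant-stretch correlated sampling \citep{anari,cesari} transfers such stability from the probabilities to the selected set. Together these results give a single-cutoff analogue of ours. They do not produce the nested sets that form a ranking.

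For rankings, \citet{devic} study the stability of rank marginals under changes in predicted label distributions, and \citet{blondel} obtain a Lipschitz vector of fractional ranks by projecting onto the permutahedron. We need to control the sampled permutation itself, in the sense of the Lipschitz algorithms of \citet{kumabe}. We know of no earlier instance-optimality result under this requirement. \citet{singh} give examples where itemwise scoring, even when randomized, misses the optimal trade-off between utility and \emph{group} fairness. Our separation concerns individual fairness and grows linearly with the list length.

Several of our ideas have precedents. \citet{nissim} calibrate noise to a slowly varying upper envelope of a local quantity. Our sampler extends sorting from well-separated score vectors to all of $\R^n$, in the spirit of the randomized Lipschitz extensions of \citet{lee}. Comparing an input with a tied one is also the starting point of the lower bound of \citet{goldberg}. Our proofs do not rely on results from these papers.

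\section{Problem formulation}

We identify a query of $n\ge2$ items with its score vector $x\in\R^n$. A ranking $r$ puts item $i$ in position $r(i)$, with position $1$ the best. A \emph{policy} $\pi$ measurably assigns a distribution $\pi(\cdot\mid x)$ on rankings to each query. All policies are \emph{anonymous}: relabeling the items relabels the ranking in the same way.

Given gains $g\in\R^n$ and position weights $w_1\ge\dots\ge w_n$, the utility and regret of a distribution $\mu$ on rankings are
\[
U(\mu)\triangleq\E_{r\sim\mu}\sum_i g_iw_{r(i)},\qquad
\Reg(\mu)\triangleq\max_r\sum_i g_iw_{r(i)}-U(\mu).
\]
The \emph{DCG weights} are $w_k=1/\log_2(k+1)$. With nonnegative gains scaled so that the maximum is $1$, the regret is then one minus the expected NDCG. The \emph{linear weights} are $w_k=(n-k)/n$. With binary gains, their regret is proportional to one minus the expected AUC.

\subsection{Stability, consistency and the invariance regularizer}

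Let $K(r,r')$ be the number of pairs that $r$ and $r'$ order differently, and let $W_K(\mu,\mu')$ be the minimum of $\E K(r,r')$ over couplings of $\mu$ and $\mu'$. Since $K$ is also the least number of adjacent transpositions taking $r$ to $r'$,
\begin{equation}\label{eq:footrule}
\textstyle\sum_i|r(i)-r'(i)|\le2K(r,r').
\end{equation}
A policy is \emph{$\Lambda$-stable} if
\[
W_K\big(\pi(\cdot\mid x),\pi(\cdot\mid x')\big)\le\Lambda\|x-x'\|_1\quad\text{for all }x,x'.
\]
A distribution $\mu$ is \emph{$\kappa$-consistent at $x$} if
\[
\textstyle\sum_k\big|\mu(r(i)\le k)-\mu(r(i')\le k)\big|\le\kappa|x_i-x_{i'}|\quad\text{for all }i,i'.
\]
The left side is the Wasserstein distance between the laws of $r(i)$ and $r(i')$.

\emph{A $\Lambda$-stable policy is $2\Lambda$-consistent at every query.} Indeed, obtain $x'$ from $x$ by replacing $x_{i'}$ with $x_i$, and optimally couple $r\sim\pi(\cdot\mid x)$ with $r'\sim\pi(\cdot\mid x')$. By anonymity, $r'(i)$ and $r'(i')$ have the same law. The distance in question is therefore at most $\E|r(i)-r'(i)|+\E|r(i')-r'(i')|$, which is at most $2\Lambda|x_i-x_{i'}|$ by \eqref{eq:footrule}.

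\paragraph{Relation to SenSTIR}
With the absolute difference as the fair metric on items, the query distance of \citet{bower} is
\[
\dQ(x,x')\triangleq\frac1n\min_\omega\sum_i|x_i-x'_{\omega(i)}|,
\]
where $\omega$ ranges over matchings. Their formulation allows any metric $\dR$ on ranking distributions. They train with a distance between scores and evaluate with Kendall's tau. We let $\dR(x,x')$ be $\frac1nW_K(\pi(\cdot\mid x),\pi(\cdot\mid x'))$ after identifying the items by an optimal matching, taking the largest value if there are several.

A policy is $\Lambda$-stable exactly when $\dR\le\Lambda\dQ$. One direction is immediate. For the other, cut the segment from $x$ to $x'$ into pieces on each of which one permutation sorts the coordinates, and note that the identity matching is optimal on each piece.

For a query distribution $Q$ and a budget $\varepsilon>0$, the invariance regularizer is
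\[
R(\pi)\triangleq\sup\big\{\E\,\dR(x,x'):\ x\sim Q,\ \E\,\dQ(x,x')\le\varepsilon\big\}.
\]
A $\Lambda$-stable policy has $R(\pi)\le\Lambda\varepsilon$. Moreover, for any policy and any random pair $(x,x')$ with $x\sim Q$ and $\E\,\dQ<\infty$,
\begin{equation}\label{eq:mix}
\E\,\dR\le R(\pi)+\frac{R(\pi)}{\varepsilon}\,\E\,\dQ.
\end{equation}
This is clear if $\E\,\dQ\le\varepsilon$. Otherwise, keep $x'$ with probability $\varepsilon/\E\,\dQ$ and reset it to $x$ with the remaining probability, which gives a feasible pair.

\paragraph{General fair metrics}
If a scoring model is $1$-Lipschitz for an arbitrary fair metric on items, then following it by a $\Lambda$-stable policy gives a ranker that is $\Lambda$-Lipschitz for the corresponding query distance. Our stability theorem thus applies to every fair metric. Our optimality theorems compare policies that see the items through the same scores.

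\section{Algorithm}

We add independent noise to the scores and sort. An item in a crowd needs wide noise, since otherwise a small move would carry it past many others. An isolated item needs almost none. We therefore let the width depend on the crowding at every scale.

Fix a sharpness $s>0$ and put $y=sx$. Let $\varphi(t)\triangleq\min\{1,(2-|t|)_+\}$. For a scale $\ell\in\{1,2,4,\dots\}$ and a center $c\in\ell\mathbb Z$, define a soft count and an amplitude by
\begin{equation}\label{eq:amp}
N_{c,\ell}\triangleq\sum_i\varphi\Big(\frac{y_i-c}{\ell}\Big),\qquad
A_{c,\ell}\triangleq\ell\,\Big(\min\Big\{1,\Big(\frac{N_{c,\ell}}{\ell}-1\Big)_+\Big\}\Big)^2.
\end{equation}
The noise width at a point $t\in\R$ is
\begin{equation}\label{eq:width}
\delta(t)\triangleq\max\Big\{1,\ \max_{c,\ell}\big[A_{c,\ell}-(|t-c|-2\ell)_+\big]\Big\}.
\end{equation}

\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{Scores $x\in\R^n$; sharpness $s>0$; independent seeds $\xi_i\sim\mathrm{Unif}[-\frac12,\frac12]$}
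$y\leftarrow sx$\;
Compute the positive amplitudes $A_{c,\ell}$ by \eqref{eq:amp} and the widths $\delta(y_i)$ by \eqref{eq:width}\;
$z_i\leftarrow y_i+\delta(y_i)\,\xi_i$ for $i=1,\dots,n$\;
\Return the items in decreasing order of $z_i$\;
\caption{The density-adaptive sampler $\sigma_s$}\label{alg}
\end{algorithm}

The sampler is anonymous. Only scales $\ell<n$ can have a positive amplitude. At each scale an item contributes to at most four counts, and its width depends only on centers within $3\ell$ of it. After an initial sort, one sweep per scale suffices, for a total of $O(n\log n)$ arithmetic and rounding operations.

The difficulty is that moving one item changes the widths of other items, and a direct estimate charges a constant for each of the $\log n$ scales. Two features of the construction remove this logarithm. Each term in \eqref{eq:width} is flat on the support of its count, so an item influences only amplitudes that are at most its own width. The square in \eqref{eq:amp} then makes these amplitudes insensitive at much larger scales, and the charges form a geometric series.

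\section{Theoretical Results}

Write $\nu_k\triangleq w_k-w_{k+1}$. We use two assumptions.

\medskip\noindent\textbf{Assumption A1.} The gains agree with the scores: $x_i>x_{i'}$ implies $g_i\ge g_{i'}$.

\medskip\noindent\textbf{Assumption A2.} There are $\alpha\in(0,1)$ and $B\ge1$ such that $\nu_{k'}\le\nu_k\le B(k'/k)^{1+\alpha}\nu_{k'}$ for $1\le k\le k'<n$.

\medskip
The DCG weights satisfy A2 with $\alpha=1/3$ and an absolute constant $B$. They are convex, $\nu_k$ is within constant factors of $1/(k\ln^2(k+1))$, and $\ln(k'+1)/\ln(k+1)\le1+\log_2(k'/k)=O((k'/k)^{1/6})$. The weights $w_k=k^{-\alpha}$ with $0<\alpha<1$ also satisfy A2 with $B$ independent of $n$.

Under A1 we label the items so that both $x$ and $g$ are nonincreasing. The \emph{deficit}
\[
D_\mu(j,k)\triangleq\min\{j,k\}-\sum_{i\le j}\mu(r(i)\le k)\ \ge0
\]
measures how many of the best $j$ items are missing from the first $k$ positions, relative to sorting. Summation by parts in $g$ and $w$ gives
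\begin{equation}\label{eq:layer}
\Reg(\mu)=\sum_{j<n}(g_j-g_{j+1})\sum_{k<n}\nu_kD_\mu(j,k).
\end{equation}
The sum $I_\mu(j)\triangleq\sum_kD_\mu(j,k)=\sum_{i\le j}(\E r(i)-i)$ is the expected number of inverted pairs $i\le j<i'$.

A \emph{window} around $j$ is a pair of integers $a,b$ with $0\le a<j<b\le n$. Its high and low parts are $H=\{a+1,\dots,j\}$ and $L=\{j+1,\dots,b\}$. Put $p=|H|$, $q=|L|$ and $m=p+q$, and let $\Delta$ be the mean score of $H$ minus the mean score of $L$. Shuffling the window uniformly and sorting everything else produces the deficit
\[
G(k)\triangleq\min\{j,k\}-\frac qm\min\{a,k\}-\frac pm\min\{b,k\}.
\]
This function vanishes outside $(a,b)$ and is linear on $[a,j]$ and on $[j,b]$. Its peak is $G(j)=pq/m$, and $\sum_kG(k)=pq/2$. Our lower bound says that in a crowded window no consistent distribution does much better than shuffling.

\begin{theorem}[Lower bound]\label{thm:lower}
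If $x_1\ge\dots\ge x_n$ and $\mu$ is $\kappa$-consistent at $x$, then for every $j$, every window around $j$ and every $k$,
\[
I_\mu(j)\ge\frac{pq}2-\kappa\Delta\,\frac{pq}m,\qquad
D_\mu(j,k)\ge G(k)-2\sqrt{\frac{\kappa\Delta}m}\;G(j).
\]
\end{theorem}

The next two theorems show that Algorithm~\ref{alg} is stable and meets this bound.

\begin{theorem}[Stability]\label{thm:stable}
For all $n$, $s$, $x$ and $x'$, the outputs $r,r'$ of Algorithm~\ref{alg} on $x,x'$ with the same seeds satisfy
\[
\E K(r,r')\le1263\,s\,\|x-x'\|_1.
\]
In particular, $\sigma_s$ is $1263s$-stable.
\end{theorem}

\begin{theorem}[Instance optimality]\label{thm:opt}
Suppose A1 holds, and let $\mu$ be $\kappa$-consistent at $x$.
\begin{enumerate}
\item[(a)] For linear weights and $s\ge14\kappa$, we have $\Reg(\sigma_s(\cdot\mid x))\le\Reg(\mu)$.
\item[(b)] If A2 holds, $\eta\in(0,1]$ and
$s\ge28\kappa\big(\frac{20B}{\alpha(1-\alpha)\eta}\big)^{2/(1-\alpha)}$,
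then $\Reg(\sigma_s(\cdot\mid x))\le(1+\eta)\Reg(\mu)$.
\end{enumerate}
\end{theorem}

The competitor $\mu$ may be tailored to the query, the gains and the weights. The comparison has no additive error. For example, if the scores are pairwise at least $14/s$ apart, then exact sorting is $(s/14)$-consistent, so $\sigma_s$ sorts them exactly. Taking $\kappa=2\Lambda$ gives our main conclusion.

\begin{corollary}\label{cor:main}
For every $\Lambda>0$ and $\eta\in(0,1]$, there is an $s$ such that $\sigma_s$ is $O(\Lambda/\eta^3)$-stable and
\[
1-\E\,\mathrm{NDCG}(\sigma_s\mid x)\le(1+\eta)\big(1-\E\,\mathrm{NDCG}(\pi\mid x)\big)
\]
for every $\Lambda$-stable policy $\pi$, every query $x$ and all nonnegative gains, not all zero, that satisfy A1. The implied constant is absolute. For linear weights and under A1, the $35364\Lambda$-stable policy $\sigma_{28\Lambda}$ has at least the utility of every $\Lambda$-stable policy on every query.
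\end{corollary}

A policy with a small regularizer need only be stable on average. For linear weights, our samplers also compete with these policies, up to an additive term.

\begin{theorem}[The regularized problem]\label{thm:reg}
Use linear weights, and let the gains $g(x)\in[0,1]^n$ be measurable and satisfy A1. For any $Q$, any $\varepsilon>0$ and any policy $\pi$ with $R(\pi)>0$, the choice $s=28R(\pi)/\varepsilon$ gives
\[
R(\sigma_s)\le35364\,R(\pi),\qquad
\E_{x\sim Q}U(\sigma_s(\cdot\mid x))\ge\E_{x\sim Q}U(\pi(\cdot\mid x))-2R(\pi).
\]
\end{theorem}

The proofs are in Appendix~\ref{app:theory}. We have not optimized the constants.

\section{Separation results}

We give two examples, with proofs in Appendix~\ref{app:sep}. The first shows that the noise must depend on the other candidates. The second limits the utilities for which exact dominance is possible.

\subsection{Itemwise policies}

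Call a policy \emph{itemwise} if each item independently draws a real number from an atomless law that depends only on its own score, and the items are sorted by these draws. A Plackett--Luce policy with any itemwise scoring function $h$ is of this form, with draws $h(x_i)$ plus Gumbel noise. On the item space $\R$, the class therefore contains every Plackett--Luce policy that SenSTIR can return, whatever the model or the training objective.

Let $x^\circ=(0,-1,\dots,-(n-1))$, with only the first item relevant. Let $Q$ be uniform on $x^\circ$ and the tied query $0$, whose items are equally relevant.

\begin{theorem}\label{thm:item}
Let $n$ be even and $0<\varepsilon\le1$.
\begin{enumerate}
\item[(a)] The policy $\sigma_{14}$ is $O(1)$-stable, has $R(\sigma_{14})=O(\varepsilon)$, and has NDCG $1$ on $x^\circ$.
\item[(b)] If $1\le\Lambda\le n/2$, then every itemwise policy with $R(\pi)\le\Lambda\varepsilon$, and in particular every $\Lambda$-stable one, has expected NDCG $O(1/\log(n/\Lambda))$ on $x^\circ$.
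\item[(c)] Some $n$-stable itemwise policy has NDCG $1$ on $x^\circ$.
\end{enumerate}
\end{theorem}

Thus the least regularizer value at which an itemwise policy reaches NDCG $1/2$ on $x^\circ$ is $\Theta(n\varepsilon)$ as $n\to\infty$, while $O(\varepsilon)$ suffices for our sampler. An itemwise policy has to add enough noise for the most crowded query, and it then adds the same noise to every other query.

\subsection{All cutoffs at once}

The top-$k$ weights equal $1$ in the first $k$ positions and $0$ elsewhere.

\begin{proposition}\label{prop:cutoffs}
Let $n$ be even and $\Lambda>0$. Suppose that a $\Lambda'$-stable policy has at least the utility of every $\Lambda$-stable policy on every query, with gains $g=x$, for the top-$k$ weights of every $k$. Then $\Lambda'\ge(n-1)\Lambda/2$.
\end{proposition}

So the exact dominance in Corollary~\ref{cor:main} does not extend to all position weights simultaneously.

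\section{Conclusion}

For full-list NDCG and linear weights, with gains ordered like the scores, the cost of individually fair ranking on a query is determined by the crowded windows of that query, up to a constant factor in the fairness parameter. A single sampler attains this cost on all queries, and itemwise policies can be a factor of order $n$ less stable at the same utility. Two questions remain. One is the best constant, as ours is too large to be a practical certificate on short lists. The other is whether a constant-factor regret guarantee is possible for weights outside A2, such as reciprocal rank or truncated NDCG. Proposition~\ref{prop:cutoffs} rules out only exact dominance.

\appendix
\section{Proofs of Theoretical Results}\label{app:theory}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For every integer $k$, let $F_H(k)=\frac1p\sum_{i\in H}\mu(r(i)\le k)$, and define $F_L$ in the same way. Fix $k$ and write $T_t=\sum_{i\le t}\mu(r(i)\le k)$. From $T_j=T_a+pF_H(k)$ and $T_b=T_j+qF_L(k)$ we get
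\[
T_j=\frac qmT_a+\frac pmT_b+\frac{pq}m\big(F_H(k)-F_L(k)\big).
\]
Since $T_t\le\min\{t,k\}$ for $k\ge0$,
\begin{equation}\label{eq:basic}
D_\mu(j,k)\ge G(k)-\frac{pq}m\big(F_H(k)-F_L(k)\big).
\end{equation}
Let $\Gamma=\sum_k(F_H(k)-F_L(k))$, which is the mean expected position of $L$ minus that of $H$. Summing \eqref{eq:basic} over $k$ gives, for an arbitrary distribution $\mu$,
\begin{equation}\label{eq:gamma}
I_\mu(j)\ge\frac{pq}2-\frac{pq}m\,\Gamma.
\end{equation}
Averaging the consistency condition over $H\times L$ gives $\sum_k|F_H(k)-F_L(k)|\le\kappa\Delta$. Hence $\Gamma\le\kappa\Delta$, which proves the first claim.

For the second, suppose $F_H(k)-F_L(k)=\beta>0$. Both functions are nondecreasing. As each position holds one item, their increments are at most $1/p$ and $1/q$ respectively. For every integer $u\ge0$, the difference $F_H-F_L$ is therefore at least $\beta-u/q$ at $k+u$, and at least $\beta-u/p$ at $k-u$. Summing in the better of the two directions,
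\[
\kappa\Delta\ge\sum_{u\ge0}\Big(\beta-\frac u{\max\{p,q\}}\Big)_+\ge\frac{\max\{p,q\}\,\beta^2}2\ge\frac{m\beta^2}4.
\]
So $\beta\le2\sqrt{\kappa\Delta/m}$, and \eqref{eq:basic} completes the proof.
\end{proof}

\subsection{Stability of the sampler}

For fixed $y$, the function $\delta$ is $1$-Lipschitz, as a maximum of $1$-Lipschitz functions. Call $(c,\ell)$ \emph{active at $t$} if its term in \eqref{eq:width} equals $\delta(t)$. In that case
\begin{equation}\label{eq:active}
1\le\delta(t)\le A_{c,\ell}\le\ell,\qquad|t-c|\le3\ell,\qquad N_{c,\ell}>\ell.
\end{equation}
We say that item $i$ lies in an interval if $y_i$ does.

\begin{lemma}\label{lem:count}
(a) Let $\ell$ be a scale. If an interval $J$ of length at most $\ell$ contains a point $t$ with $\delta(t)<\ell$, then fewer than $2\ell$ items lie in $J$.
(b) The densities of $z_1,\dots,z_n$ sum to at most $12$ at every point.
\end{lemma}

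\begin{proof}
(a) Let $c\in\ell\mathbb Z$ be nearest to the midpoint of $J$, so that $J\subseteq[c-\ell,c+\ell]$. If at least $2\ell$ items lie in $J$, then $N_{c,\ell}\ge2\ell$. This gives $\delta(t)\ge A_{c,\ell}=\ell$, a contradiction.

(b) If the density of $z_i$ is positive at $t$, then $|t-y_i|\le\delta(y_i)/2$, and so $\delta(y_i)/2\le\delta(t)\le3\delta(y_i)/2$. Thus $|t-y_i|\le\delta(t)$, and the density is $1/\delta(y_i)\le3/(2\delta(t))$. Part (a), with the scale in $[2\delta(t),4\delta(t))$, shows that there are fewer than $8\delta(t)$ such items.
\end{proof}

The main estimate accounts for the dependence of the function $\delta$ on all of $y$.

\begin{lemma}\label{lem:widths}
The map $y\mapsto(\delta(y_1),\dots,\delta(y_n))$ is $417$-Lipschitz for the norm $\|\cdot\|_1$.
\end{lemma}

\begin{proof}
It suffices to move one coordinate, say $y_1$, through a bounded interval. Only finitely many amplitudes are ever positive during the motion. Each $\delta(y_i)$ is therefore a maximum of finitely many continuous piecewise polynomial functions of $y_1$, and is itself such a function. Outside a finite set of values of $y_1$, the relevant counts, amplitudes, distance terms and maxima are all differentiable. At such a value, a maximum has the same derivative as any function attaining it. We bound $\sum_i|\partial\delta(y_i)|$, where $\partial$ is the total derivative in $y_1$.

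Items with $\delta(y_i)=1$ contribute nothing. For every other item, choose a pair that is active at $y_i$. The distance term $(|y_i-c|-2\ell)_+$ varies only when $i=1$, and contributes at most $1$. It remains to bound the contribution of the amplitudes. Put $\delta_1=\delta(y_1)$, and consider a chosen pair $(c,\ell)$ with $\partial A_{c,\ell}\ne0$. It has four properties.
\begin{enumerate}
\item We have $\ell<|y_1-c|<2\ell$. At each scale this leaves at most two centers.
\item The distance term of the pair vanishes at $y_1$, so $A_{c,\ell}\le\delta_1$. Since $|\partial N_{c,\ell}|=1/\ell$, differentiating \eqref{eq:amp} gives
\[
|\partial A_{c,\ell}|=\frac2\ell\sqrt{\frac{A_{c,\ell}}\ell}\le\frac2\ell\min\Big\{1,\sqrt{\delta_1/\ell}\Big\}.
\]
\item The pair is active at some $y_i$. By \eqref{eq:active}, $|y_i-y_1|\le5\ell$ and $\delta(y_i)\le\ell$. Hence $\delta_1\le6\ell$.
\item All items at which the pair is active lie in $[c-3\ell,c+3\ell]$ and have width at most $\ell$. By Lemma~\ref{lem:count}(a) at scale $8\ell$, there are fewer than $16\ell$ of them.
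\end{enumerate}
At most three scales lie in $[\delta_1/6,\delta_1)$, and the sum of $\sqrt{\delta_1/\ell}$ over scales $\ell\ge\delta_1$ is at most $(1-2^{-1/2})^{-1}<3.5$. Therefore
\[
\sum_i|\partial\delta(y_i)|\le1+\sum_{\ell\ge\delta_1/6}2\cdot16\ell\cdot\frac2\ell\min\Big\{1,\sqrt{\delta_1/\ell}\Big\}\le1+64(3+3.5)=417.
\]
Integrating along the motion proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $z,z'$ be the noisy scores in the two runs. Suppose $z_i-z_{i'}$ and $z'_i-z'_{i'}$ have opposite signs. One of them differs in sign from $z'_i-z_{i'}$. So either $z_{i'}$ lies between $z_i$ and $z'_i$, or $z'_i$ lies between $z_{i'}$ and $z'_{i'}$. Summing over ordered pairs, we have almost surely
\[
2K(r,r')\le\sum_i\sum_{i'\ne i}\big(\mathbf 1\{z_{i'}\in J_i\}+\mathbf 1\{z'_{i'}\in J_i\}\big),
\]
where $J_i$ is the closed interval with endpoints $z_i$ and $z'_i$. The only randomness in $J_i$ is $\xi_i$, which is independent of the other seeds. Conditioning on $\xi_i$ and applying Lemma~\ref{lem:count}(b) to each run gives
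\begin{equation}\label{eq:pairs}
\E K(r,r')\le12\sum_i\E|z_i-z'_i|.
\end{equation}
Since $\E|\xi_i|=1/4$, Lemma~\ref{lem:widths} bounds the right side by $12(1+417/4)\|y-y'\|_1=1263s\|x-x'\|_1$.
\end{proof}

\subsection{Instance optimality}

We first show that all inversions across a given cut occur inside one crowded window.

\begin{lemma}\label{lem:window}
Let $x_1\ge\dots\ge x_n$, $1\le j<n$ and $\sigma=\sigma_s(\cdot\mid x)$. Either $D_\sigma(j,k)=0$ for all $k$, or there is a window around $j$ with
\[
\Delta\le\frac{7m}s,\qquad
I_\sigma(j)\le\frac{pq}2-\frac{s\Delta}{14}\,\frac{pq}m,\qquad
D_\sigma(j,k)\le G(k)\ \text{ for all }k.
\]
\end{lemma}

\begin{proof}
\emph{Choice of the window.} Put $t=y_j$. If $\delta(t)=1$, let $\ell=1$ and $J=[t-2,t+2]$. Otherwise take a pair $(c,\ell)$ active at $t$, and let $J$ be the smallest interval containing $[t-2\ell,t+2\ell]$ and $[c-2\ell,c+2\ell]$. By \eqref{eq:active}, more than $\ell$ items then lie in $J$. In both cases $\delta(t)\le\ell$ and $|J|\le7\ell$. Let $a+1,\dots,b$ be the items in $J$, so that $a<j\le b$.

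For $|\xi|\le1/2$, the map $f_\xi(v)=v+\delta(v)\xi$ is increasing with slope at least $1/2$. For $i\le j<i'$ it follows that
\[
z_i\ge t-\frac\ell2+\frac{y_i-t}2,\qquad z_{i'}\le t+\frac\ell2-\frac{t-y_{i'}}2.
\]
Such a pair can be inverted only if $y_i-y_{i'}\le2\ell$, and then both items lie in $J$. If $b=j$, no such pair is inverted, and all deficits at $j$ vanish. Otherwise $a,b$ form a window with $m\ge2$, so $m>\ell$ in both cases. In particular $s\Delta\le|J|\le7m$.

\emph{Inversions.} Let $i\in H$, $i'\in L$ and $d=y_i-y_{i'}\in[0,7m]$. The variable $V=\delta(y_{i'})\xi_{i'}-\delta(y_i)\xi_i$ has a symmetric density that is nonincreasing on $[0,\infty)$. Also $|V|\le\delta(t)+d/2\le7m$. The function $v\mapsto\Pr(V>v)$ is thus convex on $[0,7m]$, with values $1/2$ and $0$ at the endpoints. So the pair is inverted with probability
\[
\Pr(V>d)\le\frac12-\frac d{14m}.
\]
The mean of $d$ over $H\times L$ is $s\Delta$, and summing gives the bound on $I_\sigma(j)$.

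\emph{Deficits.} Call the items $1,\dots,j$ high and the others low. Items $1,\dots,a$ precede every low item, and items $b+1,\dots,n$ follow every high item. The high/low pattern of the output therefore consists of $a$ highs, then the pattern of the ranking restricted to the window, and then $n-b$ lows. Thus $D_\sigma(j,k)=0$ unless $a<k<b$.

For such $k$, let $P_i$ be the probability that item $i$ is among the first $k-a$ in the restricted ranking. Take $i<i'$ in the window and exchange their seeds. Since each $f_\xi$ is increasing, the new $z_i$ is at least the old $z_{i'}$, and the new $z_{i'}$ is at most the old $z_i$. The new position of $i$ is then at least as good as the old position of $i'$. The exchange preserves the law of the seeds, so $P_i\ge P_{i'}$. The $P_i$ sum to $k-a$, hence $\sum_{i\in H}P_i\ge p(k-a)/m$ and
\[
D_\sigma(j,k)\le\min\{j,k\}-a-\frac{p(k-a)}m=G(k).\qedhere
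\]
\end{proof}

Assumption A2 is used only in the next lemma.

\begin{lemma}\label{lem:tent}
Under A2, every window and every $\tau\in[0,1]$ satisfy
\[
\sum_k\nu_k\min\{G(k),\tau G(j)\}\le\frac{10B\tau^{1-\alpha}}{\alpha(1-\alpha)}\sum_k\nu_kG(k).
\]
\end{lemma}

\begin{proof}
Let $\lambda_1,\dots,\lambda_p\ge0$ satisfy $\lambda_u\le B(v/u)^{1+\alpha}\lambda_v$ for $u\le v$, and put $S=\sum_u\lambda_uu/p$. We claim that
\begin{equation}\label{eq:side}
\sum_u\lambda_u\min\{u/p,\tau\}\le\frac{5B\tau^{1-\alpha}}{\alpha(1-\alpha)}\,S.
\end{equation}
The terms with $u\ge p/2$ sum to at most $2\tau S$. There are at least $p/2$ such indices, so one of them, $v$, has $\lambda_v\le4S/p$. For $u<p/2$ this gives $\lambda_u\le4BSp^\alpha u^{-1-\alpha}$. The function $u^{-1-\alpha}\min\{u/p,\tau\}$ is nonincreasing, so these terms sum to at most
\[
4BS\int_0^\infty p^\alpha u^{-1-\alpha}\min\{u/p,\tau\}\,du=\frac{4B\tau^{1-\alpha}}{\alpha(1-\alpha)}\,S.
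\]
As $2\tau\le B\tau^{1-\alpha}/(\alpha(1-\alpha))$, the claim follows.

We have $G(a+u)=G(j)u/p$ for $1\le u\le p$, and $G(b-u)=G(j)u/q$ for $1\le u\le q$. Inequality \eqref{eq:side} applies to $\lambda_u=\nu_{a+u}$ because $(a+v)/(a+u)\le v/u$. It applies to $\lambda_u=\nu_{b-u}$, with $q$ in place of $p$, because this sequence is nondecreasing. In each case $G(j)S\le\sum_k\nu_kG(k)$. Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
By \eqref{eq:layer}, it suffices to compare $\sum_k\nu_kD_\sigma(j,k)$ with $\sum_k\nu_kD_\mu(j,k)$ for each $j$. There is nothing to prove if the deficits of $\sigma$ vanish. Otherwise take the window of Lemma~\ref{lem:window}.

(a) Since $s/14\ge\kappa$, Lemma~\ref{lem:window} and Theorem~\ref{thm:lower} give $I_\sigma(j)\le I_\mu(j)$. All $\nu_k$ are equal, so this is the required comparison.

(b) Put $\tau=2\sqrt{7\kappa/s}$. The condition on $s$ says that $10B\tau^{1-\alpha}/(\alpha(1-\alpha))\le\eta/2$, and in particular $\tau\le1$. Since $\Delta\le7m/s$, Theorem~\ref{thm:lower} gives $D_\mu(j,k)\ge(G(k)-\tau G(j))_+$. By Lemmas~\ref{lem:tent} and~\ref{lem:window},
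\[
\sum_k\nu_kD_\mu(j,k)\ge\Big(1-\frac\eta2\Big)\sum_k\nu_kG(k)\ge\Big(1-\frac\eta2\Big)\sum_k\nu_kD_\sigma(j,k).
\]
Finally, $(1-\eta/2)^{-1}\le1+\eta$ for $\eta\le1$.
\end{proof}

\subsection{The regularized problem}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Theorem~\ref{thm:stable} gives $R(\sigma_s)\le1263s\varepsilon=35364R(\pi)$. For the utility bound, fix $x$ and sort it. Let $\mathcal J$ be the set of $j$ with $I_\sigma(j)>0$. For each $j\in\mathcal J$, take the lexicographically first window satisfying Lemma~\ref{lem:window}, and compute $\Gamma$ under $\pi(\cdot\mid x)$. By \eqref{eq:layer}, \eqref{eq:gamma} and that lemma,
\begin{equation}\label{eq:gap}
U(\pi(\cdot\mid x))-U(\sigma_s(\cdot\mid x))\le\frac1n\sum_{j\in\mathcal J}(g_j-g_{j+1})\frac{pq}m\Big(\Gamma-\frac{s\Delta}{14}\Big).
\end{equation}

We now construct a random query $x'$. With $v=\min\{p,q\}$, select $j\in\mathcal J$ with probability $(g_j-g_{j+1})pq/(mv)$. These probabilities sum to at most $1$, and with the remaining probability we set $x'=x$. If $j$ is selected, choose uniform $v$-element subsets $H'\subseteq H$ and $L'\subseteq L$, and change the scores of all their items to $x_j$.

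The identity matching is optimal for this pair. Its cost equals $\sum_i|x_i-x_j|-\sum_i|x'_i-x_j|$, which bounds the cost of every matching from below. Hence $\E[n\dQ\mid x,j]=v\Delta$. By anonymity, all items of $H'\cup L'$ have the same expected position under $\pi(\cdot\mid x')$. So \eqref{eq:footrule} shows that, under $\pi(\cdot\mid x)$,
\[
\sum_{i\in L'}\E r(i)-\sum_{i\in H'}\E r(i)\le2n\,\dR(x,x').
\]
Averaging over the subsets gives $v\Gamma\le2\E[n\dR\mid x,j]$. The mean of the right side of \eqref{eq:gap} over $x\sim Q$ is thus at most $2\E\,\dR-(s/14)\E\,\dQ$. Here $\E\,\dQ$ is finite because $\Delta\le7n/s$. Since $s/14=2R(\pi)/\varepsilon$, inequality \eqref{eq:mix} bounds this by $2R(\pi)$.
\end{proof}

\section{Proofs of Separation Results}\label{app:sep}

\begin{proof}[Proof of Theorem~\ref{thm:item}]
Exact sorting is $1$-consistent at $x^\circ$, so (a) follows from Theorems~\ref{thm:stable} and~\ref{thm:opt}(a). For (c), sort the values $x_i+\xi_i$. This sorts $x^\circ$ correctly almost surely. The densities sum to at most $n$, so the proof of \eqref{eq:pairs} shows that the policy is $n$-stable.

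For (b), let $Z_i$ denote a draw for an item with score $-i$. We first show that $Z_i$ and $Z_0$ have close laws when $i\ge1$ is small. Let $x^{(i)}$ have $n/2$ scores equal to $0$ and $n/2$ equal to $-i$, so that $\dQ(0,x^{(i)})=i/2$. Apply \eqref{eq:mix} to the pair that moves the tied query to $x^{(i)}$ and leaves $x^\circ$ fixed. This gives
\[
\dR(0,x^{(i)})\le2\Lambda\varepsilon+\Lambda i/2\le3\Lambda i.
\]
By anonymity $\pi(\cdot\mid0)$ is uniform. So $\pi(\cdot\mid x^{(i)})$ is within $W_K$-distance $3\Lambda in$ of the uniform distribution.

Give the two halves of $x^{(i)}$ the signs $+1$ and $-1$. Let $Y_k$ be the sum of the signs in the first $k$ positions, and put $\Phi=\sum_k|Y_k|$. An adjacent transposition changes $\Phi$ by at most $2$. Under the uniform distribution $\E Y_k^2=k(n-k)/(n-1)\le k$, so $\E\Phi\le n^{3/2}$. Under $\pi(\cdot\mid x^{(i)})$ we therefore have $\E\Phi\le n^{3/2}+6\Lambda in$.

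Fix a threshold $\theta$ and let $\beta=|\Pr(Z_0>\theta)-\Pr(Z_i>\theta)|$. The items whose draws exceed $\theta$ form a prefix of the ranking, so $\E\max_k|Y_k|\ge n\beta/2$. The walk $Y$ has steps $\pm1$ and starts and ends at $0$, so $\Phi\ge(\max_k|Y_k|)^2$. Jensen's inequality gives $\E\Phi\ge n^2\beta^2/4$, and hence
\[
\beta^2\le\frac4{\sqrt n}+\frac{24\Lambda i}n.
\]
Put $M=n/\Lambda\in[2,n]$. For $1\le i\le\sqrt M$ and every $\theta$, we conclude that $\beta\le6M^{-1/4}$.

Now run the policy on $x^\circ$, and let $\theta$ be the draw of the relevant item. Its law is atomless, so the upper tail probability of that law at $\theta$ is uniform on $[0,1]$. It is thus at least $7M^{-1/4}$, except with probability at most $7M^{-1/4}$. Given such a $\theta$, the items with scores $-1,\dots,-\lfloor\sqrt M\rfloor$ beat the relevant item independently, each with probability at least $M^{-1/4}$. The number that do so has mean at least $M^{1/4}/2$ and variance at most its mean. By Chebyshev's inequality, it is less than $M^{1/4}/4$ with probability at most $8M^{-1/4}$. The expected NDCG is therefore at most
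\[
15M^{-1/4}+\frac1{\log_2(2+M^{1/4}/4)}=O\Big(\frac1{\log M}\Big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cutoffs}]
For $1\le k<n$, define a policy $\pi_k$ as follows. Draw a uniform ranking, and let $i,i'$ be the items in positions $k,k+1$. Reorder these two, putting $i$ first with probability $\frac12+\frac{n\Lambda}2(x_i-x_{i'})$, clipped to $[0,1]$. Each item belongs to the pair with probability $2/n$. Using the same initial ranking and the same uniform threshold on two queries shows that $\pi_k$ is $\Lambda$-stable.

Let $x$ have $n/2$ high scores equal to $1/(n\Lambda)$ and $n/2$ scores equal to $0$. With probability at least $1/2$ the pair contains exactly one high item, which $\pi_k$ then puts first. So under $\pi_k$ the first $k$ positions contain at least $k/2+1/4$ high items in expectation. The policy in the statement must achieve this for every $k<n$.

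Sum the number of high items in the first $k$ positions over $k<n$. Under that policy, the mean of this sum exceeds its mean under a uniform ranking by at least $(n-1)/4$. An adjacent transposition changes the sum by at most $1$, and the policy is uniform on the tied query. Hence $(n-1)/4\le\Lambda'\|x\|_1=\Lambda'/(2\Lambda)$.
\end{proof}

\end{document}
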